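# A convexity–hardness dichotomy for $l_1$ regularized models of LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse solutions of a linear complementarity problem (LCP) are often sought by minimizing the squared residual of a C-function plus an $l_1$ term. We ask when this model can be solved efficiently. Fix a locally Lipschitz C-function with a mild growth property, a regularization parameter $\lambda>0$, and an open interval of positive numbers. We prove a dichotomy for the symmetric matrices with eigenvalues in this interval: either the model is always convex, or its optimal value is NP-hard to approximate within some constant factor. A convexity test in two variables decides which case holds. On the class of all positive definite matrices every such C-function gives a hard model, although the LCP itself is solvable in polynomial time. For the Fischer–Burmeister function, the convex case holds exactly when the interval lies in $[1/\kappa,\kappa]$, where $\kappa=1+\sqrt2+\sqrt{2+2\sqrt2}$. For the min function every interval is hard. In that case it is also NP-hard, for each $\delta\in(0,1/2)$, to come within distance $\lambda n^{1/2-\delta}$ of a directional stationary point in dimension $n$. This holds even if the matrix is arbitrarily close to the identity, the solution of the LCP is given, and the algorithm chooses $\lambda\in(0,1]$. The exponent $1/2$ is optimal.

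**MSC:** 90C33; 90C26; 90C60

**Keywords:** linear complementarity problems; $l_1$ regularized minimization; C-functions; convexity; NP-hardness

## 1 Introduction

Let $M\in R^{n\times n}$, $q\in R^n$ and $F(x)=Mx+q$. The linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a point of
$$\mathrm{SOL}(q,M)=\{x: x\ge0,\ F(x)\ge0,\ x^TF(x)=0\}.$$
Its sparsest solutions are the minimizers of
$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in \mathrm{SOL}(q,M).\tag{1}$$
Problem (1) is NP-hard in general; see [1, 2] for its theory and applications. Shang and Nie [3] replace it by the projection model
$$\min_{x\in R^n}\ \|x-[x-F(x)]_+\|^2+\lambda\|x\|_1,\tag{2}$$
where $\|\cdot\|$ is the Euclidean norm (the spectral norm for matrices). They prove that, as $\lambda\to0$, the global minimizers of (2) accumulate only at solutions of least $l_1$ norm. The model is extended to nonlinear problems in [4].

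We ask whether (2) is in fact easier than (1), and whether another residual would do better. A function $\psi:R^2\to R$ is a *C-function* if its zero set is $\{(a,b):a,b\ge0,\ ab=0\}$. Model (2) is the case $\psi=\min$ of
$$\min_{x\in R^n}\ f_\lambda(x):=\sum_{i=1}^n\psi(x_i,F_i(x))^2+\lambda\|x\|_1.\tag{3}$$
We call a C-function *admissible* if it is locally Lipschitz and
$$\frac{\psi(a,b)^2}{|\min(a,b)|}\to\infty\quad\text{as }|\min(a,b)|\to\infty.\tag{4}$$
The usual C-functions are admissible, since they dominate a positive multiple of $|\min(a,b)|$ in absolute value.

For $0\le\mu<L\le\infty$, let $\mathcal S(\mu,L)$ be the set of symmetric matrices, of all orders, whose eigenvalues lie in $(\mu,L)$. For such a matrix the LCP has exactly one solution, so (1) is solved in polynomial time by convex quadratic programming [5]. With the convention $1/\infty=0$, put
$$\theta=\psi^2,\qquad g(a,b)=\theta(a,b)+\lambda|a|,\qquad Q(a,b)=(b-\mu a)(a-b/L).$$
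For admissible $\psi$ and fixed $\lambda>0$, the behavior of (3) on $\mathcal S(\mu,L)$ is decided by one condition:
$$g-cQ\ \text{ is convex on }R^2\text{ for some }c\ge0.\tag{C}$$
If (C) holds, every instance of (3) is a convex program. If (C) fails, the optimal value is NP-hard to approximate within some constant factor. Condition (C) always fails when $\mu=0$ or $L=\infty$, and for the min function it fails on every interval. Thus passing from (1) to (2) can turn a polynomially solvable problem into an NP-hard one.

The closest earlier results are of three kinds.

First, NP-hardness is known for regression with $l_p$ penalties, $0<p<1$ [6], and with general concave penalties [7]. There the loss is convex and the penalty causes the difficulty. In (3) the penalty is convex, and the loss alone can be minimized in polynomial time.

Second, Peng [8] gave sufficient conditions for convexity of the implicit Lagrangian of Mangasarian and Solodov [9]. For the Fischer–Burmeister function [10], stationary points of the unregularized residual solve the LCP whenever $M$ is a $P_0$-matrix [11]. We know of no earlier complexity classification of (3), even for one C-function.

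Third, Ahmadi and Zhang [12] proved that approaching a local minimizer of a quadratic program is NP-hard. Tian and So [13] proved that testing stationarity of a piecewise affine function is hard. In Section 4 we borrow from [12] the use of homogeneity to pass from testing to finding, and, as in [13], we encode a discrete problem in a difference of convex polyhedral functions.

Section 2 characterizes convexity and evaluates (C) for the standard C-functions. Section 3 proves hardness when (C) fails. Section 4 treats stationary points of (2).

## 2 Convexity of the $l_1$ regularized model

In this section $\psi$ is any continuous C-function and $\lambda\ge0$. Note that $f_\lambda(x)=\sum_i g(x_i,F_i(x))$. We start with a standard interpolation fact.

**Lemma 2.1** *If $d,u\in R^n$ and $\sum_iQ(d_i,u_i)>0$, then $Md=u$ for some $M\in\mathcal S(\mu,L)$.*

*Proof* By continuity there are $\mu<\mu'<L'<L$ with $(u-\mu'd)^T(L'd-u)>0$. With $\nu=(\mu'+L')/2$ and $r=(L'-\mu')/2$, this reads $\|u-\nu d\|<r\|d\|$. Put $\sigma=\|u-\nu d\|/\|d\|$. Then $u-\nu d=\sigma Ud$, where $U$ is the identity or a Householder reflection. Take $M=\nu I+\sigma U$. □

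The multiplier argument in the next proof is of the type used for the S-lemma.

**Theorem 2.1** *The function $f_\lambda$ is convex for all $M\in\mathcal S(\mu,L)$ and all $q$ if and only if (C) holds.*

*Proof* Suppose that (C) holds, and write
$$f_\lambda(x)=\sum_i(g-cQ)(x_i,F_i(x))+c\sum_iQ(x_i,F_i(x)).$$
The first sum is convex. The second is a quadratic function with quadratic part $x^T(M-\mu I)(I-M/L)x\ge0$, so it is convex too.

Conversely, suppose that all the functions $f_\lambda$ are convex. For $r,v\in R^2$ put
$$\Delta(r,v)=g(r+v)+g(r-v)-2g(r).$$
We claim that every finite family $(r_i,v_i)$ satisfies
$$\sum_iQ(v_i)>0\quad\Longrightarrow\quad\sum_i\Delta(r_i,v_i)\ge0.\tag{5}$$
Write $r_i=(x_i,w_i)$ and $v_i=(d_i,u_i)$. Take $M$ from Lemma 2.1 and let $q=w-Mx$. The sum on the right of (5) is then $f_\lambda(x+d)+f_\lambda(x-d)-2f_\lambda(x)$, which proves the claim.

Since $Q$ takes positive values, (5) shows that
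$$c:=\inf\Big\{\frac{\Delta(r,v)}{2Q(v)}:\ r\in R^2,\ Q(v)>0\Big\}$$
is finite and nonnegative. Let $Q(v')<0<Q(v)$. Apply (5) to $k$ copies of $(r,v)$ and $k'$ copies of $(r',v')$, and let $k/k'$ decrease to $|Q(v')|/Q(v)$. We obtain
$$\Delta(r',v')\ge Q(v')\,\frac{\Delta(r,v)}{Q(v)}.$$
Taking the supremum over $(r,v)$ gives $\Delta(r',v')\ge2cQ(v')$. Hence
$$\Delta(r,v)\ge2cQ(v)\tag{6}$$
whenever $Q(v)\ne0$, and by continuity for all $r,v$. Inequality (6) says that the continuous function $g-cQ$ is midpoint convex. So (C) holds. □

**Corollary 2.1** *If (C) holds, then $\mu>0$, $L<\infty$, and $\psi(T,T)=O(T)$ as $T\to+\infty$.*

*Proof* Condition (C) is equivalent to (6). Taking $r=(T,T)$ and $v=(T,-T)$ with $T>0$, we get
$$0<\theta(T,T)\le c(1+\mu)(1+1/L)T^2.$$
This proves the last assertion and shows that $c>0$. Since $g\ge0$, (6) also gives
$$g(r)+g(r')\ge\tfrac c2\,Q(r-r')\quad\text{for all }r,r'.$$
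If $L=\infty$, take $r=(0,T)$ and $r'=(-1,0)$, to get $g(-1,0)\ge c(T-\mu)/2$. If $\mu=0$, take $r=(T,0)$ and $r'=(0,-b)$ with $b>2\lambda/c$, to get $\lambda T+g(0,-b)\ge cb(T-b/L)/2$. Both inequalities fail for large $T$. □

We now consider particular C-functions. For $\alpha>1$ let
$$P_\alpha(a,b)=ab-\frac{a^2+b^2}{2\alpha},\qquad\kappa(\alpha)=\alpha+\sqrt{\alpha^2-1}.$$
The implicit Lagrangian [9] corresponds to the C-function $\psi_\alpha\ge0$ given by
$$\psi_\alpha^2=P_\alpha+\frac{[a-\alpha b]_+^2+[b-\alpha a]_+^2}{2\alpha}.\tag{7}$$
It is Lipschitz, being the square root of a nonnegative function with Lipschitz gradient, and it satisfies $\psi_\alpha^2\ge(1-1/\alpha)\min(a,b)^2$. The Fischer–Burmeister function $\psi_{FB}=a+b-\sqrt{a^2+b^2}$ is Lipschitz and satisfies $|\psi_{FB}|\ge(2-\sqrt2)|\min(a,b)|$; see [11]. So both are admissible.

**Corollary 2.2**

(i) *For $\psi=\min$, (C) fails on every interval.*

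(ii) *For $\psi=\psi_\alpha$, (C) holds if and only if $1/\kappa(\alpha)\le\mu<L\le\kappa(\alpha)$.*

(iii) *For $\psi=\psi_{FB}$, (C) holds if and only if $1/\kappa\le\mu<L\le\kappa$, where*
$$\kappa=\kappa(1+\sqrt2)=1+\sqrt2+\sqrt{2+2\sqrt2}\approx4.6116.$$

*Proof* (i) At $(1+t,1-t)$ with $|t|<1$, the function $g-cQ$ equals $-2|t|$ plus a polynomial in $t$. This is not convex.

(ii), (iii) Expanding both sides verifies the identity
$$\psi_{FB}^2=(2-\sqrt2)P_{1+\sqrt2}+\sqrt2\Big(\sqrt{a^2+b^2}-\frac{a+b}{\sqrt2}\Big)^2.\tag{8}$$
The expression in the last parentheses is convex and nonnegative, and it vanishes to second order at $(1,1)$. Thus in both (7) and (8) we have $\theta=\omega P_\alpha+h$, where $\omega>0$, $h$ is convex, and $h((1,1)+v)=O(\|v\|^4)$ as $v\to0$. For symmetric $M$ and $\kappa=\kappa(\alpha)$,
$$\sum_iP_\alpha(d_i,(Md)_i)=\frac1{2\alpha}\,d^T(M-I/\kappa)(\kappa I-M)d.$$
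So $f_\lambda$ is convex when the eigenvalues of $M$ lie in $[1/\kappa,\kappa]$.

If some $\nu\in(\mu,L)$ lies outside this interval, take $n=1$, $M=\nu$ and $q=1-\nu$. Near $t=0$, $f_\lambda(1+t)$ is an affine function plus $\omega P_\alpha(1,\nu)t^2+O(t^4)$, and $P_\alpha(1,\nu)<0$. So $f_\lambda$ is not convex. Now apply Theorem 2.1. □

**Remark** By Corollary 2.1, (C) fails on every interval for the penalized Fischer–Burmeister function $\tau\psi_{FB}+(1-\tau)[a]_+[b]_+$, $0<\tau<1$ [14]. The same is true when $\psi^2=[a]_+^2[b]_+^2+[-a]_+^2+[-b]_+^2$. Lemma 3.1(4) of the preprint [15] asserts that the latter merit function is convex for all positive semidefinite $M$. Theorem 2.1 with $\lambda=0$ shows that this assertion cannot hold.

## 3 Block construction, reduction, and hardness

From now on $\psi$ is admissible and $\lambda>0$. We shall turn an arbitrary failure of convexity into a Boolean variable. This requires adding a linear function and some one-sided penalties to the objective. Model (3) has no such terms, so we produce them from extra coordinates that barely move the eigenvalues.

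Because $M$ is symmetric, the extra coordinates also perturb the rows of the original ones. The first lemma controls this effect. For a positive definite $A\in R^{m\times m}$, a vector $\bar q\in R^m$ and $\Lambda>0$, define
$$G(y)=\sum_{i=1}^mg(y_i,(Ay+\bar q)_i),\qquad G_\Lambda(y)=\inf_{\xi\in R^m}\Big\{\sum_{i=1}^mg(y_i,(Ay+\bar q+\xi)_i)+\Lambda\|\xi\|_1\Big\}.$$
Clearly $G_\Lambda\le G$, and $G_\Lambda$ is nondecreasing in $\Lambda$.

**Lemma 3.1**

(i) *There is $\sigma>0$ such that, for every $\Lambda>0$, the function $G_\Lambda(y)-\sigma\Lambda\|y\|$ is bounded below. In particular, $G(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.*

(ii) *On any bounded set, $G_\Lambda=G$ for all large $\Lambda$.*

*Proof* (i) If $\min(y,Ay)=0$, then $y^TAy=0$ and so $y=0$. By homogeneity, $\|\min(y,Ay)\|_1\ge\sigma\|y\|$ for some $\sigma>0$. By (4), there is $C_\Lambda$ with $\theta(a,b)\ge \Lambda|\min(a,b)|-C_\Lambda$ for all $a,b$. Hence, for all $\xi\in R$,
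$$\theta(a,b+\xi)+\Lambda|\xi|\ge \Lambda|\min(a,b)|-C_\Lambda.$$
Summing over the coordinates gives $G_\Lambda(y)\ge\sigma\Lambda\|y\|-\Lambda\|\bar q\|_1-mC_\Lambda$.

(ii) For $\Lambda\ge1$, only vectors with $\|\xi\|_1\le G(y)$ matter in the infimum. The arguments of $g$ then stay in a bounded set independent of $\Lambda$. Once $\Lambda$ exceeds the Lipschitz constant of $g$ on that set, $\xi=0$ is optimal. □

**Lemma 3.2** *Suppose that (C) fails. Then there are a rational $A\in\mathcal S(\mu,L)$, a rational $\bar q$, a real vector $w$, and affine functions $t,\ell_1,\dots,\ell_k$ with rational coefficients that have the following property. The function $G(y)+w^Ty$ has a nonempty compact set $K$ of minimizers, and each $y\in K$ with $\ell_1(y),\dots,\ell_k(y)\ge0$ satisfies*
$$|t(y)|<\tfrac1{10}\quad\text{or}\quad|t(y)-1|<\tfrac1{10}.\tag{9}$$
*Among these points there are $y^0$ and $y^1$ satisfying the first and the second inequality, respectively.*

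*Proof* By Theorem 2.1, $G$ is nonconvex for some $A\in\mathcal S(\mu,L)$ and some $\bar q$. Nonconvexity survives small perturbations of the data, so we may take them rational. Let $\bar G$ be the largest convex minorant of $G$. It is finite, since $0\le\bar G\le G$. Choose $\bar y$ with $\bar G(\bar y)<G(\bar y)$, and choose $-w\in\partial\bar G(\bar y)$.

By Lemma 3.1(i), $G(y)+w^Ty$ attains its minimum $\gamma$ on a compact set $K$. Its largest convex minorant, $\bar G(y)+w^Ty$, has the same minimum and attains it at $\bar y$. Hence $\bar y\notin K$.

Suppose that $K$ is convex. Then some affine function $\ell$ is negative on $K$ and positive at $\bar y$. On the closed set $\{\ell\ge0\}$, the function $G(y)+w^Ty-\gamma$ is positive and grows superlinearly. So $\gamma+\varepsilon\ell(y)\le G(y)+w^Ty$ everywhere, for some $\varepsilon>0$. This convex minorant exceeds $\gamma$ at $\bar y$, a contradiction.

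Thus $K$ is compact and nonconvex, so it contains distinct points $y^0,y^1$ with $K\cap[y^0,y^1]=\{y^0,y^1\}$. Choose a rational affine $t$ with $|t(y^0)|<1/10$ and $|t(y^1)-1|<1/10$. The points of $K$ that violate (9) form a compact set disjoint from the segment $[y^0,y^1]$. At each of these points, some rational affine function is negative while being positive on the segment. By compactness, finitely many such functions suffice. □

From now on $\gamma$ denotes the minimum found in this proof. Fix a rational $\nu\in(\mu,L)$. An extra coordinate with diagonal entry $\nu$ and input $\tau$ will cost at least
$$h(\tau)=\min_{z\in R}\Big\{\theta(z,\nu z+\tau)+\frac\lambda2|z|\Big\}.$$
The other half of its $l_1$ term is reserved for Lemma 3.1.

**Lemma 3.3** *The function $h$ is continuous, zero on $[0,\infty)$ and positive on $(-\infty,0)$. For each $w\in R^m$ there are constants $h_0,C$ and rational affine functions $r_N(y)=\tau_N+w_N^Ty/N$, $N\ge1$, with $\{w_N\}$ bounded, such that $T_N(y):=N\,(h(r_N(y))-h_0)$ has these properties:*

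(i) *$T_N(y)\to w^Ty$ uniformly on bounded sets;*

(ii) *$T_N(y)\ge-C(1+\|y\|)$ for all $y$ and $N$;*

(iii) *on any bounded set, $h(r_N(y))=\theta(0,r_N(y))$ for all large $N$.*

*Proof* In the definition of $h$ we may restrict to $|z|\le2\theta(0,\tau)/\lambda$. So the minimum is attained and $h$ is continuous. It vanishes exactly when $\theta(0,\tau)=0$, that is, when $\tau\ge0$.

Since $\psi$ is locally Lipschitz and $\psi(0,0)=0$, the Lipschitz constant of $\theta=\psi^2$ on a ball about the origin tends to zero with the radius. Hence there is $\tau^*>0$ such that, for $|\tau|\le\tau^*$ and $|z|\le2\theta(0,\tau)/\lambda$,
$$\theta(z,\nu z+\tau)\ge\theta(0,\tau)-\tfrac\lambda2|z|.$$
So $h(\tau)=\theta(0,\tau)$ for $|\tau|\le\tau^*$.

In particular, $h$ is Lipschitz and nonconstant on $[-\tau^*,0]$. It therefore has a derivative $s\ne0$ at some $\tau_0\in(-\tau^*,0)$. Put $h_0=h(\tau_0)$, and choose rational $\tau_N,w_N$ with $N(\tau_N-\tau_0)\to0$ and $w_N\to w/s$. Then (iii) holds, and differentiability at $\tau_0$ gives (i).

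Finally, $h(\tau)\ge h_0-C_1|\tau-\tau_0|$ for some $C_1$ and all $\tau$. Near $\tau_0$ this follows from differentiability, and elsewhere from $h\ge0$. This gives (ii). □

We use the following form of the PCP theorem [16, Proposition 2.1.2]. Consider formulas in $p$ Boolean variables, in which each clause has three literals on distinct variables and each variable occurs in five clauses. There is $\zeta>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $5\zeta p$ clauses.

**Theorem 3.1** *Fix an admissible C-function $\psi$, a number $\lambda>0$, and $0\le\mu<L\le\infty$.*

(i) *If (C) holds, then (3) is a convex program for all $M\in\mathcal S(\mu,L)$ and all $q$.*

(ii) *If (C) fails, there is $\varrho>1$ such that approximating the optimal value of (3) within the factor $\varrho$ is NP-hard for $M\in\mathcal S(\mu,L)$. This remains true when the entries of $M$ and $q$ lie in a fixed finite set of rationals and $M$ has a bounded number of nonzero entries per row. The factor, the set and the bound depend on $\psi,\lambda,\mu,L$.*

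*Proof* Part (i) is contained in Theorem 2.1. For (ii), take the objects of Lemmas 3.2 and 3.3. By Lemmas 3.1(i) and 3.3(ii), there are $\Lambda$ and a closed ball $\mathcal B\supset K$ such that
$$G_\Lambda+T_N\ge\gamma+1\quad\text{outside }\mathcal B,\text{ for all }N.\tag{10}$$
Increasing $\Lambda$ preserves (10). So by Lemma 3.1(ii) we may also assume that $G_\Lambda=G$ on $\mathcal B$.

*Step 1: The instance.* Let $\eta\in(0,1]$ be rational and let $N$ be a positive integer. Both will be independent of the formula. Give each Boolean variable $v$ a block $y_v\in R^m$, and let $y=(y_1,\dots,y_p)$. Give the literals $v$ and $\neg v$ the values $t(y_v)$ and $1-t(y_v)$. For a clause $D$, let $\ell_D(y)$ be the sum of the values of its literals minus $1/2$. List the following affine functions of $y$:

- $N$ copies of $r_N(y_v)$, for each $v$;
- $\eta\ell_j(y_v)$, for each $v$ and each $j\le k$;
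- $\eta\ell_D(y)$, for each clause $D$.

Write this list as a vector $Ey+\tilde q$, and set
$$M=\begin{pmatrix}I_p\otimes A&E^T\\E&\nu I\end{pmatrix},\qquad q=(\bar q,\dots,\bar q,\tilde q),\qquad x=(y,z).$$

There is a constant $C_2$, independent of $\eta$, $N$ and the formula, such that the absolute row sums of $E$ are at most $C_2(\eta+1/N)$ and its absolute column sums are at most $C_2$. Hence $\|E\|^2\le C_2^2(\eta+1/N)$. Fix $\eta$ so small that, for all large $N$, we have $M\in\mathcal S(\mu,L)$ and
$$\Lambda\|E^Tz\|_1\le\tfrac\lambda2\|z\|_1\quad\text{for all }z.$$
Use the blocks of $E^Tz$ as the vectors $\xi$ in the definition of $G_\Lambda$. This yields
$$f_\lambda(y,z)\ge\sum_v\big(Nh_0+W_N(y_v)\big)+\sum_Dh(\eta\ell_D(y)),\tag{11}$$
where $W_N=G_\Lambda+T_N+\sum_jh(\eta\ell_j)$.

*Step 2: The constants.* Call a point of $R^m$ *decided* if it lies in $\mathcal B$ and satisfies (9). The continuous function
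$$u\mapsto G(u)+w^Tu+\sum_jh(\eta\ell_j(u))$$
is at least $\gamma$. By Lemma 3.2, it equals $\gamma$ only at decided points. The undecided points of $\mathcal B$ form a compact set, so the function is at least $\gamma+\delta$ there, for some $\delta\in(0,1]$. Decrease $\delta$ so that also
$$h(\eta\tau)\ge\delta\quad\text{for }-\tfrac45\le\tau\le-\tfrac15.\tag{12}$$

The number $\delta$ does not depend on $N$. Put $\varepsilon=\zeta\delta/4$. Now fix $N$ so large that Step 1 applies, that $|T_N(u)-w^Tu|\le\varepsilon$ on $\mathcal B$, and that Lemma 3.3(iii) holds on $\mathcal B$. Together with (10), this gives
$$W_N\ge\gamma-\varepsilon\ \text{ everywhere},\qquad W_N\ge\gamma-\varepsilon+\delta\ \text{ at undecided points}.\tag{13}$$
Let $\Gamma=Nh_0+\gamma$.

*Step 3: Satisfiable formulas.* Take a satisfying assignment. Put $y_v=y^1$ if $v$ is true, $y_v=y^0$ otherwise, and $z=0$. Then $\ell_j(y_v)\ge0$ and $\ell_D(y)\ge\frac9{10}-\frac2{10}-\frac12>0$, so the coordinates attached to these functions have zero residual. Hence
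$$0\le\min f_\lambda\le\sum_v\big(G(y_v)+Nh_0+T_N(y_v)\big)\le p(\Gamma+\varepsilon).$$

*Step 4: Formulas far from satisfiable.* Take any $(y,z)$. Round $t(y_v)$ to a truth value at each decided block, and assign the other variables arbitrarily. Let $U$ be the number of undecided blocks. Let $V$ be the number of violated clauses whose three blocks are decided. Then $5U+V\ge5\zeta p$, so $U+V\ge\zeta p$. Each of the $V$ clauses has $-4/5\le\ell_D(y)\le-1/5$. By (11)–(13),
$$f_\lambda(y,z)\ge p(\Gamma-\varepsilon)+\delta(U+V)\ge p(\Gamma+3\varepsilon).$$

Choose rationals with $\Gamma+\varepsilon<\gamma_1<\gamma_2<\Gamma+3\varepsilon$; they are positive by Step 3. It is NP-hard to distinguish $\min f_\lambda\le\gamma_1p$ from $\min f_\lambda\ge\gamma_2p$, so any $\varrho\in(1,\gamma_2/\gamma_1)$ will do. The instance is assembled in polynomial time from finitely many fixed rational numbers. Each row of $M$ has at most $3m+N+k+5$ nonzero entries. □

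Combining this with Section 2 gives the following.

**Corollary 3.1** *Fix $\lambda>0$. The optimal value of (3) is NP-hard to approximate within some constant factor on $\mathcal S(\mu,L)$ in each of these cases:*

(i) *$\psi$ is admissible, and $\mu=0$ or $L=\infty$;*

(ii) *$\psi=\min$, and the interval is arbitrary;*

(iii) *$\psi=\psi_{FB}$, and $(\mu,L)\not\subset[1/\kappa,\kappa]$, where $\kappa=1+\sqrt2+\sqrt{2+2\sqrt2}$.*

**Remark** Sign restrictions on $M$ can help where eigenvalue restrictions do not. Let $M$ be a $Z$-matrix, as in the first test of [3]. The convex function $\|\min(x,F(x),0)\|^2+\lambda\|x\|_1$ is a minorant of the objective of (2). At its minimizers no index has both $x_i>0$ and $F_i(x)>0$, since a small decrease of such an $x_i$ would lower its value. The two functions therefore agree at these points, and so they have the same minimizers.

## 4 Stationary points of the projection model

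In practice one seeks only a stationary point of (2), and one decreases $\lambda$ along the way [3]. We show that neither concession removes the difficulty. In this section $\psi=\min$, $e$ is the all-ones vector, and the notation of Section 3 is no longer in use. A point $x$ is *stationary* if the directional derivative $f_\lambda'(x;d)$ is nonnegative for all $d$. Every local minimizer is stationary, and stationary points exist because $f_\lambda$ is coercive. Put
$$H(x)=\min(x,F(x))=x+\min(0,(M-I)x+q).$$

**Lemma 4.1** *Let $M$ be symmetric with $\|M-I\|\le\varepsilon<1$, let $x^*$ solve the LCP, and let $x$ be stationary. Then*
$$2H(x)+2(M-I)DH(x)+\lambda s=0\tag{14}$$
*for some diagonal $D$ with entries in $[0,1]$ and some subgradient $s$ of $\|\cdot\|_1$ at $x$. Moreover,*
$$\|H(x)\|\le\frac{\lambda\sqrt n}{2(1-\varepsilon)},\qquad\|x-x^*\|\le\frac{\lambda\sqrt n}{2(1-\varepsilon)^2}.\tag{15}$$

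*Proof* At a stationary point, zero belongs to the Clarke subdifferential. The sum and chain rules [17, Section 2.3] give (14), and (14) gives the first bound. The map $x\mapsto H(x)-x$ is $\varepsilon$-Lipschitz and $H(x^*)=0$. Hence $\|H(x)\|\ge(1-\varepsilon)\|x-x^*\|$, which gives the second bound. □

It is NP-complete to decide whether a simple graph has a cut with more than $k$ edges [18]. Let the graph have vertices $1,\dots,p$, with $p\ge2$, and edge set $\mathcal E$. Let $k$ be an integer with $0\le k\le p^2$. For $d=(d_0,\dots,d_p)$ define
$$\Phi(d)=\big(2k+\tfrac12\big)|d_0|+p\sum_{i=1}^p\big(|d_i-d_0|+|d_i+d_0|-2|d_0|\big)-\sum_{ij\in\mathcal E}|d_i-d_j|.$$

**Lemma 4.2** *If every cut has at most $k$ edges, then $\Phi\ge0$. Otherwise, for every $d$ there is $h$ with $\|h\|_\infty\le1$ and $\Phi'(d;h)\le-1/2$.*

*Proof* The middle term of $\Phi$ equals $2p\sum_i[|d_i|-|d_0|]_+$, and all degrees are below $p$. So projecting each $d_i$ onto $[-|d_0|,|d_0|]$ does not increase $\Phi$. On this cube the edge sum is convex, so its maximum is attained at a vertex. That maximum is $2|d_0|$ times the size of a largest cut. This proves the first assertion.

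Now suppose that some cut has more than $k$ edges. If $d=0$, take $h_0=1$ and let $h_i=\pm1$ describe this cut. Then $\Phi'(0;h)=\Phi(h)\le-3/2$.

If $d\ne0$, let $h=\operatorname{sgn}(d)$, with $\operatorname{sgn}0=0$. Each linear form $a$ occurring in $\Phi$ satisfies $a(d)a(h)\ge0$, and $a(h)=0$ when $a(d)=0$. Hence $\Phi'(d;\pm h)=\pm\Phi(h)$. If $h_0\ne0$, then $\Phi(h)-1/2$ is an integer. If $h_0=0$, then $\Phi(h)\ge p\|h\|_1\ge1$. In both cases $|\Phi(h)|\ge1/2$, so $h$ or $-h$ works. □

**Theorem 4.1** *Fix $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm performs the following task. The input is a rational symmetric $M$ with $\|M-I\|\le\varepsilon$, a rational $q$, and the solution $x^*$ of $\mathrm{LCP}(q,M)$. The output is a rational $\lambda\in(0,1]$ of the algorithm's choice and a rational point within distance $\lambda n^{1/2-\delta}$ of a stationary point of (2) for this $\lambda$.*

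By (15), when $\varepsilon\le1/4$ the input $x^*$ is itself within $\lambda n^{1/2}$ of every stationary point. So the exponent cannot be improved.

*Proof* We may take $\delta$ rational. Fix a positive rational $\beta\le\min(\varepsilon/3,1/20)$.

*Step 1: The instance.* Absorb the magnitudes of the coefficients of $\Phi$ into its linear forms, and split each $|a^Td|$ into $|a^Td/2|+|-a^Td/2|$. This gives
$$\Phi(d)=-\sum_{i=1}^mb_i|a_i^Td|,\qquad b_i=\pm1,\qquad\sum_ib_ia_i=0,$$
with $p+1\le m=O(p^2)$. Let $A$ have rows $a_i^T$, let $\eta=\beta/\sum_{i,j}|A_{ij}|$, and put
$$B=\eta\begin{pmatrix}0&A^T\\A&0\end{pmatrix},\qquad b=(0,\dots,0,b_1,\dots,b_m)\in R^{p+1+m}.$$
Then $\|B\|\le\beta$, $Bb=0$ and $\|b\|^2=m$.

For a large integer constant $K$, to be fixed later, let
$$T=p^K,\qquad N=\lceil300mT^2/\beta^2\rceil,\qquad c=T/N.$$
On $R^{p+1+m}\times R^N\times R^N$ define
$$M=\begin{pmatrix}I+B&c\,be^T&0\\c\,eb^T&I&\beta I\\0&\beta I&I\end{pmatrix},\qquad x^*=(0,0,e),\qquad q=-Mx^*.$$
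The order $n$ of $M$ is at most $3N$, so
$$c\sqrt{mn}\le\beta/10.\tag{16}$$
It follows that $\|M-I\|\le3\beta\le\min(\varepsilon,3/20)$. The point $x^*$ solves the LCP, and the instance does not depend on $\lambda$.

*Step 2: Location of the stationary points.* Let $\lambda\in(0,1]$ and let $x=x^*+\lambda(y,u,z)$ be stationary. Write $H(x)=\lambda(H^y,H^u,H^z)$ and $\tau_j=\beta z_j+cb^Ty$. Then
$$H^u_j=u_j+\min(0,\tau_j),\qquad H^z_j=z_j+\min(1/\lambda,\beta u_j).$$
By (15), both $(y,u,z)$ and $(H^y,H^u,H^z)$ have norm at most $\sqrt n$. By (16), therefore,
$$|cb^Ty|\le\beta/10,\qquad c\sum_i|b_i||H^y_i|\le\beta/10,$$
where the sum runs over all coordinates of $b$. The last two block rows of (14) now give
$$|H^u_j+s^u_j/2|\le\beta|H^z_j|+\beta/10,\qquad|H^z_j+s^z_j/2|\le\beta|H^u_j|.$$
So $|H^u_j|,|H^z_j|\le1$. We also have
$$|u_j-H^u_j|\le\beta|z_j|+\beta/10,\qquad|z_j-H^z_j|\le\beta|u_j|,$$
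so $|u_j|,|z_j|\le3/2$. Combining these bounds gives $|u_j+s^u_j/2|\le3\beta<1/2$, which forces $u_j=0$.

Consequently $H^z_j=z_j$ and $|z_j+s^z_j/2|\le\beta$. Thus $z_j>-1$, so $1+\lambda z_j>0$ and $s^z_j=1$. It follows that $z_j\le-1/2+\beta$, and hence $\tau_j<0$.

Every stationary point therefore lies in the set where $u=0$, $z>-e$ and all $\tau_j<0$. This set is open in the subspace $u=0$. On it,
$$f_\lambda(x)=\lambda N+\lambda^2\varphi(y,z),\qquad\varphi(y,z)=\|J(y)\|^2+\|y\|_1+\sum_{j=1}^N(\tau_j^2+z_j^2+z_j),$$
where $J(y)=y+\min(0,By)$. So $(y,z)$ is a stationary point of $\varphi$.

*Step 3: Removing the linear terms.* Define the rational numbers
$$\rho=\frac{\beta T-1-\beta^2}{2(1+\beta^2+Nc^2m)},\qquad\bar\tau=\frac{cm\rho-\beta/2}{1+\beta^2},\qquad\bar z=-\frac12-\beta\bar\tau.$$
They satisfy
$$\bar\tau=\beta\bar z+cm\rho,\qquad2\beta\bar\tau+2\bar z+1=0,\qquad2T\bar\tau+2\rho+1=0.\tag{17}$$
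Take $K$ large enough that $\beta T\ge8$. Then $\rho\ge\beta T/4$ by (16).

Write $y=\rho b+v$ and $z=\bar ze+w$, and let $d$ consist of the first $p+1$ entries of $v$. Since $Bb=0$ and $B$ is symmetric,
$$J(y)=\rho b+J(v),\qquad2b^T\min(0,Bv)=-b^T|Bv|=\eta\Phi(d).$$
Expanding the squares and using (17), we find
$$\varphi=\text{const}+\rho\eta\,\Phi(d)+\|J(v)\|^2+S(v)+\|\beta w+c(b^Tv)e\|^2+\|w\|^2,\tag{18}$$
where $S(v)=\|\rho b+v\|_1-b^T(\rho b+v)$. The function $S$ is convex and nonnegative, and $S(0)=0$. The map $J$ is positively homogeneous and $(1+\beta)$-Lipschitz, and $\|J(v)\|\ge(1-\beta)\|v\|$. Put
$$\bar x_\lambda=x^*+\lambda(\rho b,0,\bar ze).$$

*Step 4: The two cases.* Suppose that every cut has at most $k$ edges, so that $\Phi\ge0$. By (18), the derivative of $\varphi$ in the direction $-(v,w)$ is at most $-2\|J(v)\|^2-2\|w\|^2$. Stationarity forces $v=0$ and $w=0$. So $\bar x_\lambda$ is the only stationary point of (2).

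Suppose instead that some cut has more than $k$ edges. Move $d$ in the direction $h$ of Lemma 4.2, keeping the other coordinates fixed. This leaves $b^Tv$ unchanged. By (18) and stationarity,
$$0\le-\frac{\rho\eta}2+2(1+\beta)^2\sqrt{p+1}\,\|v\|+(p+1).$$
Hence
$$3\|v\|+1\ge\frac{\beta\eta T}{8(p+1)}.$$
Both $m$ and $1/\eta$ are polynomially bounded in $p$. So there is a constant $C$, depending only on $\beta$, such that
$$\|v\|\ge p^{K-C}-1,\qquad n^{1/2-\delta}\le p^{C+(1-2\delta)K}.$$
Fix $K$, depending only on $\beta$ and $\delta$, so large that these bounds imply $\|v\|>2n^{1/2-\delta}$ for all $p\ge2$. Every stationary point is then farther than $2\lambda n^{1/2-\delta}$ from $\bar x_\lambda$.

The instance can be built in polynomial time. If $(\lambda,\hat x)$ is an output of the stated kind, then
$$\|\hat x-\bar x_\lambda\|\le\lambda n^{1/2-\delta}$$
holds exactly when every cut has at most $k$ edges. This inequality can be tested in polynomial time, which completes the proof. □

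## 5 Conclusions

For every admissible C-function and every fixed $\lambda>0$, the $l_1$ regularized model on $\mathcal S(\mu,L)$ is either always convex or NP-hard to approximate within some constant factor. Condition (C) separates the two cases. No admissible C-function avoids hardness on all positive definite matrices. When positive lower and upper bounds on the eigenvalues are known, the implicit Lagrangian with a large enough parameter gives a convex model. The Fischer–Burmeister function does so exactly for eigenvalue intervals inside $[1/\kappa,\kappa]$, where $\kappa\approx4.6116$.

The projection model is hard on every interval, and near the identity even its directional stationary points are hard to approach. These are worst-case statements about minimizing the model. They do not prevent a thresholding iteration with $\lambda\to0$ from converging to a solution of the LCP.
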